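\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kh}{\widehat{\mathbf{K}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}

\title{Repelling Random Walks Beyond the Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error distribution of estimators built from the \emph{repelling random walks} of Reid, Berger, Choromanski and Weller. Their theorem on graph kernels compares variances on trees and grids, for a vanishing regulariser and a few walkers that repel only once. We analyse repulsion at every timestep, with any number of walkers. On every unweighted graph, the moment generating function of the whole estimated Gram matrix is at most that for independent walkers. For summable loads, its logarithm exceeds that of any other step-by-step coupling of the directions of the $m$ walkers by only $\mathcal{O}(m^{-2})$, uniformly in the number of nodes. For arbitrary positive edge weights, we prove variance reduction for every $m$, together with a central limit theorem showing that repulsion is asymptotically at least as accurate in every matrix norm. We also obtain a guarantee for every convex loss of a PageRank score, and an asymptotic guarantee for graphlet concentrations.
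\end{abstract}

\section{Introduction and related work}
Quasi-Monte Carlo (QMC) methods correlate their samples so that errors partly cancel. The benefit is usually certified by comparing variances. That leaves much undecided. Independent samples come with Chernoff bounds and Gaussian limits, and a correlated ensemble with a smaller variance may have neither.

For random walks on graphs, \citet{rrw} introduced a very simple QMC scheme called \emph{repelling random walks}: walkers that share a node choose their next nodes without replacement. It performs well in their experiments on graph kernels, PageRank and graphlets. Their theory treats a transient version, in which repulsion acts at the first timestep only. Their main result (Theorem 3.1 there) shows that this does not increase the variance of one entry of a Laplacian kernel estimate. It assumes a tree or a two-dimensional grid, equal edge weights, nodes at distance at least two, no more walkers than the degrees of those nodes, and a regulariser $\sigma\to0$. They pose the general case as an open problem.

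Our main contribution is to compare \emph{exponential moments and limit laws}, for the unmodified scheme with repulsion at all times. On unweighted graphs we show that repulsion preserves every Chernoff bound of independent walkers for the kernel estimate, and that no coupling of directions is substantially better. The reason is that repulsion replaces an arithmetic mean by a geometric mean in the recursion for the moment generating function. On weighted graphs we identify the limit law of the error. Along the way we remove all the assumptions listed above from the variance comparison.

\textbf{Related work:} Graph random features are due to \citet{grf} and were extended to general kernels by \citet{ggrf}. \citet{qgrf} and \citet{ot} reduce their variance by coupling walk \emph{lengths}. \citet{mask} prove an exponential tail bound for \emph{independent} walkers. We know of no earlier exponential comparison or limit theorem for these estimators under repulsion.

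Several of our ideas have precedents elsewhere. Without termination, the occupation numbers of repelling walkers are essentially the load-balancing process of \citet{berenbrink}, who bound its discrepancy through sums of squared local differences. \citet{sauerwald} bound such sums by telescoping, and prove negative correlation between tokens in a related model. Lemma \ref{lem:additive}(b) adapts this kind of estimate to a nonlinear recursion. Lemma \ref{lem:additive}(a) iterates the comparison of sampling with and without replacement \citep{hoeffding}, much as the symmetric exclusion process is compared with independent particles \citep[Ch.~VIII]{liggett}. Array-RQMC also stratifies the transitions of many Markov chains to obtain faster rates \citep{array}. Our variance bound and central limit theorem for general functions parallel those for Latin hypercube sampling \citep{stein,owen92,owen97}.

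\textbf{Sec.~\ref{sec:walks}} defines the ensembles. \textbf{Sec.~\ref{sec:kernels}} states the main theorems, on graph kernels. \textbf{Sec.~\ref{sec:pagerank}} treats PageRank, and \textbf{Sec.~\ref{sec:graphlets}} treats graphlets and arbitrary functions of the walks. Full proofs are in the appendices.

\section{Repelling random walks and their competitors}\label{sec:walks}
Let $\mathcal{G}(\cN,\mathcal{E})$ be a finite, connected, undirected graph with $N\ge2$ nodes. Node $x$ has neighbourhood $\cN(x)$ and degree $d_x$, and $\delta:=\min_x d_x$. Write $\bP h(x):=d_x^{-1}\sum_{y\in\cN(x)}h(y)$.

At timestep $t=0,1,\dots$, a walker first tosses a coin and terminates with probability $p_t\in[0,1]$. If it survives, it moves to a uniformly random neighbour. This produces a walk $\omega=(X_0,\dots,X_\tau)$. Put $q_t:=1-p_t$ and $s_t:=\Pb(\tau\ge t)=\prod_{v<t}q_v$. We assume $s_t\to0$, and sum only over times with $s_t>0$. The main examples are \emph{geometric termination}, $p_t=p\in(0,1)$, and \emph{fixed length}, $p_t\in\{0,1\}$. An \emph{ensemble} consists of $m$ walks $\omega_k=(X^k_0,\dots,X^k_{\tau_k})$ out of a common node.

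\begin{definition}[Repelling random walks; \citealp{rrw}]\label{def:rep}
At every timestep the coins are tossed independently. The survivors at each node $x$ are split uniformly at random into blocks of size $d_x$ and at most one smaller block. Each block is sent to $\cN(x)$ by a uniformly random injection. These choices are independent across nodes and blocks.
\end{definition}

To discuss optimality we need a class of competitors.

\begin{definition}[Direction couplings]\label{def:coupling}
An ensemble is a \emph{direction coupling} if, at every timestep, the coins are independent of one another and of the past, and the next node of each survivor is uniform on its neighbours conditionally on the past of the whole ensemble and the current coins.
\end{definition}

The joint law of the moves is otherwise arbitrary. It may use memory, correlate walkers at distant nodes, and be tuned to the graph and to the quantity being estimated. Independent, repelling and transient repelling walkers are all examples. In any direction coupling, given the past of the ensemble, each single walker continues as an ordinary random walk. We write $\E_\iid$, $\E_\rep$ and $\E_\cC$ for expectations under independence, repulsion and a general direction coupling $\cC$.

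\section{Application 1: estimating graph kernels}\label{sec:kernels}
Let $\W$ be a symmetric matrix that is positive on edges and zero elsewhere. Let $(f_t)$ be real numbers with $\sum_t|f_t|\,\|\W\|_2^t<\infty$, and consider the kernel
\[
\K=\M^2,\qquad \M:=\sum_t f_t\W^t.
\]
If $\W$ is the normalised adjacency matrix, then $f_t=(1-w)w^t$ with $w=\sigma^2/(1+\sigma^2)$ gives the $2$-regularised Laplacian kernel $\K^{(2)}_{\mathrm{lap}}=(\mathbf{I}+\sigma^2(\mathbf{I}-\W))^{-2}$. The other regularised Laplacian kernels and the diffusion kernel also have this form.

The \emph{graph random feature} of node $i$ is computed from an ensemble out of $i$ as
\begin{equation}\label{eq:grf}
\phi(i):=\frac1m\sum_{k=1}^mF(\omega_k),\qquad
F(\omega):=\sum_{t=0}^{\tau}\frac{f_t}{s_t}L_t\,e_{X_t},\qquad
L_t:=\prod_{v<t}d_{X_v}\W_{X_vX_{v+1}},
\end{equation}
where $e_x$ is a coordinate vector and $L_t$ is the \emph{load}. Its mean is the $i$th row of $\M$. We take a second set of features $\phi'(j)$, with all $2N$ ensembles independent, and put
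\[
\Kh_{ij}:=\phi(i)^\top\phi'(j).
\]
Then $\E\Kh=\K$ under any direction couplings. The second set makes the diagonal unbiased. For $i\ne j$, the entry $\Kh_{ij}$ has the same law as $\phi(i)^\top\phi(j)$, the estimator of \citet{rrw}. Write $\langle\Theta,\Kh\rangle:=\sum_{ij}\Theta_{ij}\Kh_{ij}$.

\subsection{Exponential moments and optimality}

\begin{theorem}[Exponential superiority and near-optimality of repulsion]\label{thm:main}
Let $\mathcal{G}$ be any unweighted graph, so that $\W_{xy}=(d_xd_y)^{-1/2}$ on edges, and let $m\ge1$.
\begin{enumerate}
\item[(i)] For every convex polynomial $Q$ of degree at most two in the matrix entries,
\[
\E_\rep\, e^{Q(\Kh)}\le\E_\iid\, e^{Q(\Kh)}.
\]
\item[(ii)] Suppose $c:=\sum_t|f_t|/s_t<\infty$. For every choice $\cC$ of direction couplings for the $2N$ ensembles and every real matrix $\Theta$,
\[
\log\E_\rep\, e^{\langle\Theta,\Kh\rangle}\le\log\E_\cC\, e^{\langle\Theta,\Kh\rangle}
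+\frac{c^4}{2\delta m^2}\Big(\sum_{i,j}|\Theta_{ij}|\sqrt{d_id_j}\Big)^2 .
\]
\item[(iii)] For walks of fixed length, all nodes $i,j$ and all $\varepsilon>0$,
\[
\Pb_\rep\big(|\Kh_{ij}-\K_{ij}|\ge\varepsilon\big)\le2\exp\Big(-\frac{\delta\, m^2\varepsilon^2}{2c^4d_id_j}\Big).
\]
\end{enumerate}
\end{theorem}

For $\K^{(2)}_{\mathrm{lap}}$ with geometric termination, part (i) holds for every $\sigma$, and $c<\infty$ means $w<1-p$. The proof is in App.~\ref{app:main}.

\textbf{Proof sketch:} On an unweighted graph the load depends only on the endpoints of the walk. A linear function of $\phi(i)$ is therefore a sum $S$ of rewards $g_t(X^k_t)$. Consider the recursions
\[
u_t(x)=e^{g_t(x)}\Big(p_t+\frac{q_t}{d_x}\sum_{y\in\cN(x)}u_{t+1}(y)\Big),\qquad
\tilde u_t(x)=e^{g_t(x)}\Big(p_t+q_t\prod_{y\in\cN(x)}\tilde u_{t+1}(y)^{1/d_x}\Big).
\]
Independent walkers have $\E e^S=u_0(i)^m$, and sampling without replacement can only lower this. By Jensen's inequality, every direction coupling has $\E e^S\ge\tilde u_0(i)^m$. A full block attains the geometric mean exactly, so repulsion loses only through one incomplete block per node and timestep. These losses telescope. Finally, $\Kh$ is affine in each feature, so the ensembles can be exchanged one at a time.

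With linear $Q$, part (i) transfers every Chernoff bound from independent to repelling walkers. This applies to both tails of an entry, or of a kernel regression prediction $\sum_j\Kh_{ij}y_j$. With $Q=\lambda\|\Kh-\K\|_F^2$ and $\lambda>0$, it does the same for the Frobenius error.

Taking $\Theta=\lambda e_ie_j^\top$ and $\lambda\to0$ in part (ii) gives
\[
\Var_\rep(\Kh_{ij})\le\inf_\cC\Var_\cC(\Kh_{ij})+\frac{c^4d_id_j}{\delta m^2}.
\]
Thus no direction coupling improves on the $1/m$ term of the variance. The bound involves neither $N$ nor a spectral gap. Part (iii) shows that without random termination the error is $\mathcal{O}(1/m)$, against the usual order $1/\sqrt m$.

The theorem is sharp in two respects. The order $m^{-2}$ in (ii) cannot be improved, and (i) becomes false if $e^Q$ is replaced by an arbitrary convex function. App.~\ref{app:main} gives both examples.

\subsection{Arbitrary edge weights}
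With general weights, walkers at the same node can carry different loads, and the recursions above no longer apply. Let
\[
\kappa:=\max_{x:\,d_x\ge2}\frac{d_x\log d_x}{\log(d_x!)},
\]
with $\kappa=1$ if $N=2$. Then $1\le\kappa\le2$, and $\kappa\to1$ as $\delta\to\infty$.

\begin{theorem}[Superiority of repulsion on weighted graphs]\label{thm:weighted}
Let $\mathcal{G}$, $\W$ and $(f_t)$ be arbitrary as above.
\begin{enumerate}
\item[(i)] For every $m$ and $\Theta$, $\Var_\rep\langle\Theta,\Kh\rangle\le\Var_\iid\langle\Theta,\Kh\rangle$. For $\K^{(2)}_{\mathrm{lap}}$ with $\sigma>0$ and geometric termination, the inequality is strict for every entry $\Kh_{ij}$, provided $N\ge3$, $m\ge2$ and $\E\|F\|^2<\infty$ from every node.
\item[(ii)] For all $m,i,j$ and real $\lambda$, $\ \log\E_\rep e^{\lambda\Kh_{ij}}\le\kappa^{-2}\log\E_\iid e^{\kappa^2\lambda\Kh_{ij}}$.
\item[(iii)] Suppose $\E\|F\|^2<\infty$ from every node. As $m\to\infty$, $\sqrt m(\Kh-\K)$ converges in law under the two schemes to centred Gaussian matrices $Z_\rep$ and $Z_\iid$. In law, $Z_\iid$ is $Z_\rep$ plus an independent centred Gaussian matrix. For every matrix norm and every $r>0$,
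\begin{align*}
\lim_m\Pb_\rep\big(\sqrt m\|\Kh-\K\|>r\big)&\le\lim_m\Pb_\iid\big(\sqrt m\|\Kh-\K\|>r\big),\\
\lim_m m\,\E_\rep\|\Kh-\K\|^2&\le\lim_m m\,\E_\iid\|\Kh-\K\|^2 .
\end{align*}
\item[(iv)] Suppose $\sum_t(|f_t|/s_t)(\max_{x,y}d_x\W_{xy})^t<\infty$. For every matrix norm and $0<r'<r$ there is a constant $C$, independent of $m$, with
\[
\Pb_\rep\big(\|\Kh-\K\|\ge r\big)\le(m+1)^C\,\Pb_\iid\big(\|\Kh-\K\|\ge r'\big).
\]
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:weighted}. Part (i) settles the open problem of \citet{rrw}, and its proof also covers their transient scheme. Part (iii) includes the spectral norm and the largest entrywise error. Part (iv) shows that any exponential rate of decay in $m$ for independent walkers carries over to repelling walkers at every larger threshold.

\section{Application 2: estimating PageRank}\label{sec:pagerank}
Run an ensemble with geometric termination out of each node, independently across nodes. For $\mathcal{A}\subseteq\cN$, let $\widehat\pi(\mathcal{A})$ be the fraction of the $Nm$ walks that end in $\mathcal{A}$. This is an unbiased estimate of the PageRank mass $\pi(\mathcal{A})$ \citep{fogaras}. Theorem 4.2 of \citet{rrw} compares variances for a single node under transient repulsion. Because each walker now contributes $0$ or $1$, we can compare all convex losses.

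\begin{theorem}[Convex superiority of repulsion for PageRank]\label{thm:pagerank}
For every graph, every $m$, every $\mathcal{A}\subseteq\cN$ and every convex $\Psi:\mathbb{R}\to\mathbb{R}$,
\[
\E_\rep\Psi(\widehat\pi(\mathcal{A}))\le\E_\iid\Psi(\widehat\pi(\mathcal{A})).
\]
\end{theorem}

\textbf{Proof sketch:} At each time, consider the expected loss if the walkers were to continue independently. It is a multi-affine function of their probabilities of ending in $\mathcal{A}$, with nonnegative mixed derivatives. A repelling step updates these probabilities in a negatively associated way, so the expected loss is a supermartingale. See App.~\ref{app:pagerank}.

Summing over single nodes, repulsion does not increase $\E\|\widehat\pi-\pi\|_r^r$ for any $r\ge1$. This includes the expected total variation error.

\section{Application 3: estimating graphlet concentrations}\label{sec:graphlets}
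Graphlet counts depend on several consecutive nodes of a walk, and \citet{rrw} study them only by experiment. We handle them through a theorem about arbitrary functions of a walk, which also underlies Theorem \ref{thm:weighted}.

\begin{theorem}[Arbitrary functions of repelling walks]\label{thm:general}
Let $U$ be a function of a walk out of a fixed node, and let $S_m:=\sum_{k=1}^mU(\omega_k)$.
\begin{enumerate}
\item[(i)] If $U$ is real, then $\log\E_\rep e^{S_m}\le\kappa^{-1}\log\E_\iid e^{\kappa S_m}$.
\item[(ii)] If $U$ is real and square-integrable, then $\Var_\rep S_m\le2m\Var\, U$.
\item[(iii)] If $U$ is vector-valued and square-integrable, then under repulsion $m^{-1/2}(S_m-m\E U)$ converges, in law and in covariance, to a centred Gaussian with covariance $\Cov(U)-\Gamma(U)$. Here
\begin{equation}\label{eq:gamma}
\Gamma(U):=\sum_{t,x}\Pb(\tau>t,X_t=x)\ \Cov_{y\sim\mathrm{Unif}\,\cN(x)}\Big(\E[U\mid\tau>t,X_t=x,X_{t+1}=y]\Big)\succeq0 .
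\end{equation}
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:general}. Eq.~\ref{eq:gamma} is the exact asymptotic gain. For example, if $U$ indicates that the first step reaches a given neighbour of a node of degree $d$, then under geometric termination the asymptotic variance is multiplied by $p/(d-1+p)$.

Now let $C_{\mathrm{tri}},C_{\mathrm{wed}}\ge0$ be the weighted triangle and wedge counts along one walk of fixed length \citep{chen}. Put $C_{\mathrm{all}}:=C_{\mathrm{tri}}+C_{\mathrm{wed}}$ and assume $\E C_{\mathrm{all}}>0$. The pooled estimator is $\widehat\rho:=\sum_kC_{\mathrm{tri}}(\omega_k)/\sum_kC_{\mathrm{all}}(\omega_k)$, with $0/0:=0$. Let $\rho:=\E C_{\mathrm{tri}}/\E C_{\mathrm{all}}$. It differs from the true concentration by a finite-length bias that is common to both schemes.

\begin{corollary}[Asymptotic superiority of repulsion for graphlets]\label{cor:graphlets}
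With $V:=(C_{\mathrm{tri}}-\rho\, C_{\mathrm{all}})/\E C_{\mathrm{all}}$,
\[
\lim_m m\,\E_\rep(\widehat\rho-\rho)^2=\Var\, V-\Gamma(V)\le\Var\, V=\lim_m m\,\E_\iid(\widehat\rho-\rho)^2 .
\]
\end{corollary}

\section{Conclusion}
The benefits of repulsion extend well past the variance. On unweighted graphs it keeps all Chernoff bounds for kernel estimates and is nearly optimal among direction couplings. On weighted graphs it never increases their variance and is asymptotically at least as accurate in every norm. Two limits remain. For general weights, our exponential-moment comparison at finite $m$ loses the factor $\kappa^2$, and we prove no optimality statement. Also, our competitors keep terminations independent, so coupling the walk lengths may give further gains.

\begin{thebibliography}{99}
\bibitem[Anderson(1955)]{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
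\bibitem[Berenbrink et~al.(2015)]{berenbrink} P.~Berenbrink, C.~Cooper, T.~Friedetzky, T.~Friedrich and T.~Sauerwald. Randomized diffusion for indivisible loads. \emph{J. Comput. Syst. Sci.}, 81, 2015.
\bibitem[Bolthausen(1984)]{bolthausen} E.~Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete}, 66:379--386, 1984.
\bibitem[Bristiel and Caputo(2021)]{bc} A.~Bristiel and P.~Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.
\bibitem[Carlen et~al.(2006)]{cll} E.~Carlen, E.~H. Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.}, 13, 2006.
\bibitem[Chen et~al.(2016)]{chen} X.~Chen, Y.~Li, P.~Wang and J.~C.~S. Lui. A general framework for estimating graphlet statistics via random walk. \emph{Proc. VLDB Endow.}, 10, 2016.
\bibitem[Choromanski(2023)]{grf} K.~Choromanski. Taming graph kernels with random features. \emph{ICML}, 2023.
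\bibitem[Fogaras et~al.(2005)]{fogaras} D.~Fogaras, B.~R\'acz, K.~Csalog\'any and T.~Sarl\'os. Towards scaling fully personalized PageRank. \emph{Internet Math.}, 2, 2005.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Joag-Dev and Proschan(1983)]{na} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11, 1983.
\bibitem[L'Ecuyer et~al.(2008)]{array} P.~L'Ecuyer, C.~L\'ecot and B.~Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. \emph{Oper. Res.}, 56, 2008.
\bibitem[Liggett(1985)]{liggett} T.~M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem[Owen(1992)]{owen92} A.~B. Owen. A central limit theorem for Latin hypercube sampling. \emph{J. Roy. Statist. Soc. B}, 54, 1992.
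\bibitem[Owen(1997)]{owen97} A.~B. Owen. Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.}, 34, 1997.
\bibitem[Reid et~al.(2023)]{qgrf} I.~Reid, K.~Choromanski and A.~Weller. Quasi-Monte Carlo graph random features. arXiv:2305.12470, 2023.
\bibitem[Reid et~al.(2024a)]{rrw} I.~Reid, E.~Berger, K.~Choromanski and A.~Weller. Repelling random walks. \emph{ICLR}, 2024. arXiv:2310.04854.
\bibitem[Reid et~al.(2024b)]{ggrf} I.~Reid, K.~Choromanski, E.~Berger and A.~Weller. General graph random features. \emph{ICLR}, 2024.
\bibitem[Reid et~al.(2024c)]{ot} I.~Reid, S.~Markou, K.~Choromanski, R.~E. Turner and A.~Weller. Variance-reducing couplings for random features. arXiv:2405.16541, 2024.
\bibitem[Reid et~al.(2024d)]{mask} I.~Reid, A.~Dubey, D.~Jain et~al. Linear transformer topological masking with graph random features. arXiv:2410.03462, 2024.
\bibitem[Sauerwald and Sun(2012)]{sauerwald} T.~Sauerwald and H.~Sun. Tight bounds for randomized load balancing on arbitrary network topologies. \emph{FOCS}, 2012.
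\bibitem[Stein(1987)]{stein} M.~Stein. Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics}, 29, 1987.
\end{thebibliography}

\appendix
\section{Appendices}
\subsection{Proof of Theorem \ref{thm:main} (exponential superiority and near-optimality)}\label{app:main}
Real random variables are \emph{negatively associated} (NA) if any two coordinatewise nondecreasing functions of disjoint subfamilies have nonpositive covariance. We use the following facts from \citet{na}. A uniformly random permutation of a fixed list of numbers is NA. Subfamilies of NA families are NA, as are unions of independent NA families. For NA variables $\xi_k$, one has $\E\prod_k\psi_k(\xi_k)\le\prod_k\E\psi_k(\xi_k)$ if the $\psi_k\ge0$ are all nondecreasing or all nonincreasing.

\begin{lemma}[One block]\label{lem:block}
Draw $Y_1,\dots,Y_r$ uniformly without replacement from a set of size $d$. Let $h$ be a real function on this set, with average $\bar h$.
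\begin{enumerate}
\item[(a)] If $h\ge0$, then $\E\prod_kh(Y_k)\le\bar h^{\,r}$.
\item[(b)] $\E\exp\sum_k(h(Y_k)-\bar h)\le\exp\big(\frac14\sum_y(h(y)-\bar h)^2\big)$. The left side equals $1$ if $r=d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because the $h(Y_k)$ are NA. For (b), assume $\bar h=0$. The case $r=d$ is clear. Let $\xi_y$ indicate that $y$ is drawn; these indicators are NA. Write
\[
\sum_kh(Y_k)=\sum_yh(y)(\xi_y-r/d)=S_++S_-,
\]
splitting the sum by the sign of $h(y)$. Hoeffding's lemma gives $\E e^{z(\xi_y-r/d)}\le e^{z^2/8}$. Hence $\E e^{2S_+}\,\E e^{2S_-}\le\exp(\frac12\sum_yh(y)^2)$, and Cauchy--Schwarz finishes the proof.
\end{proof}

Write $\|g\|_d^2:=\sum_xd_xg(x)^2$.

\begin{lemma}[Additive rewards]\label{lem:additive}
For an ensemble out of $i$ and functions $g_t:\cN\to\mathbb{R}$, let $S:=\sum_k\sum_{t\le\tau_k}g_t(X^k_t)$.
\begin{enumerate}
\item[(a)] $\E_\rep e^S\le\E_\iid e^S$.
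\item[(b)] If $\gamma:=\sum_t\|g_t\|_d<\infty$, then $\log\E_\rep e^S\le\log\E_\cC e^S+\gamma^2/4$ for every direction coupling $\cC$. For walks of fixed length, also $\log\E_\rep e^S\le\E S+\gamma^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $u_t(x)$ be the expectation of $\exp\sum_{v=t}^\tau g_v(X_v)$ for a single walker present at $x$ at time $t$. Then $u_t=e^{g_t}(p_t+q_t\bP u_{t+1})$ and $\E_\iid e^S=u_0(i)^m$. We may assume $u_0(i)<\infty$, so that $u_t(x)$ is finite at every reachable pair $(t,x)$. Set
\begin{equation}\label{eq:Z}
Z_t:=\exp\Big(\sum_k\sum_{v<t,\ v\le\tau_k}g_v(X^k_v)\Big)\prod_{k:\,\tau_k\ge t}u_t(X^k_t).
\end{equation}
Condition on the past, on the coins at time $t$ and on the blocks. By Lemma \ref{lem:block}(a) and independence of the blocks, the product of $u_{t+1}(X^k_{t+1})$ over the survivors has expectation at most the product of $\bP u_{t+1}(X^k_t)$. Averaging over the independent coins and using the recursion shows that $Z_t$ is a nonnegative supermartingale. Almost surely $Z_t=e^S$ for all large $t$. Fatou's lemma gives $\E_\rep e^S\le Z_0=u_0(i)^m$.

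(b) Since $\|g_t\|_\infty\le\|g_t\|_d$, the truncations of $S$ in time converge uniformly. So we may assume $g_t=0$ for $t>T$. Define $h_{T+1}:=0$ and
\[
h_t:=g_t+\ell_t(\bP h_{t+1}),\qquad \ell_t(z):=\log(p_t+q_te^z).
\]
Put
\begin{equation}\label{eq:D}
D_t:=\sum_x\sum_{y\in\cN(x)}\big(h_t(y)-\bP h_t(x)\big)^2=\|h_t\|_d^2-\|\bP h_t\|_d^2 .
\end{equation}
Given the past and the coins at time $t$, consider the conditional expectation of
\[
\exp\sum_{k:\,\tau_k>t}\big(h_{t+1}(X^k_{t+1})-\bP h_{t+1}(X^k_t)\big).
\]
Under any direction coupling the exponent has conditional mean zero, so this expectation is at least $1$. Under repulsion, full blocks contribute zero to the exponent, and each node has at most one other block. By Lemma \ref{lem:block}(b) the expectation is then at most $e^{D_{t+1}/4}$.

Define $Z_t$ by Eq.~\ref{eq:Z} with $e^{h_t}$ in place of $u_t$. Averaging over the coins gives $\E_\cC Z_{t+1}\ge\E_\cC Z_t$ and $\E_\rep Z_{t+1}\le e^{D_{t+1}/4}\E_\rep Z_t$. As $Z_{T+1}=e^S$ and $D_{T+1}=0$,
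\begin{equation}\label{eq:sandwich}
mh_0(i)\le\log\E_\cC e^S,\qquad \log\E_\rep e^S\le mh_0(i)+\frac14\sum_{t=1}^TD_t .
\end{equation}

It remains to bound the sum. Write $a_t=\|h_t\|_d$, $b_t=\|\bP h_t\|_d$ and $\gamma_t=\|g_t\|_d$. Eq.~\ref{eq:D} gives $b_t\le a_t$, and $|\ell_t(z)|\le|z|$ gives $a_t\le\gamma_t+b_{t+1}$. Hence $b_{t+1}\le\sum_{v>t}\gamma_v$. Since $b_{T+1}=0$,
\[
\sum_{t=1}^T(a_t^2-b_t^2)\le\sum_{t=1}^T(a_t^2-b_{t+1}^2)\le\sum_{t=1}^T\Big(\gamma_t^2+2\gamma_t\sum_{v>t}\gamma_v\Big)\le\gamma^2 .
\]
With Eq.~\ref{eq:sandwich}, this proves the first claim. For walks of fixed length, $\ell_t(z)=q_tz$. Then $mh_0(i)=\E S$, which proves the second.
\end{proof}

\textbf{From features to kernels.} On an unweighted graph the load telescopes to $L_t=\sqrt{d_i/d_{X_t}}$. Thus, for $\theta\in\mathbb{R}^N$, the variable $\theta^\top\phi(i)$ is the sum $S$ of Lemma \ref{lem:additive} with
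\begin{equation}\label{eq:g}
g_t(x)=\frac{f_t}{ms_t}\sqrt{\frac{d_i}{d_x}}\,\theta_x,\qquad \gamma=\frac{c\sqrt{d_i}\,\|\theta\|_2}{m}.
\end{equation}
Given all the other ensembles, $\langle\Theta,\Kh\rangle$ equals $\theta^\top\phi(i)$ plus a constant, where $\theta=\sum_j\Theta_{ij}\phi'(j)$. The analogous statement holds for each $\phi'(j)$.

For (i), replace the $2N$ repelling ensembles by independent walkers one at a time. By Lemma \ref{lem:additive}(a), no replacement decreases $\E e^{\langle\Theta,\Kh\rangle}$. This proves (i) for affine $Q$. In general $Q(z)=Q_0(z)+\frac12\|Rz\|_2^2$ with $Q_0$ affine and $R$ linear. Then $e^{Q(z)}=\E_\zeta\, e^{Q_0(z)+\zeta^\top Rz}$ for a standard Gaussian vector $\zeta$, and Tonelli's theorem reduces the claim to the affine case.

For (ii), replace the ensembles by those of $\cC$ one at a time. Under any coupling, $\|\phi'(j)\|_2\le c\sqrt{d_j/\delta}$ surely. By Lemma \ref{lem:additive}(b) and Eq.~\ref{eq:g}, replacing the ensemble of $\phi(i)$ lowers $\log\E e^{\langle\Theta,\Kh\rangle}$ by at most
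\[
\frac{c^4}{4\delta m^2}\Big(\sum_j|\Theta_{ij}|\sqrt{d_id_j}\Big)^2 .
\]
The sum over $i$ is at most half the error term in (ii). The ensembles of the $\phi'(j)$ account for the other half.

For (iii), apply the last claim of Lemma \ref{lem:additive}(b) to $\phi(i)$ with $\theta=\lambda\phi'(j)$, and then to $\phi'(j)$ with $\theta=\lambda\E\phi(i)$. This gives
\[
\log\E_\rep e^{\lambda(\Kh_{ij}-\K_{ij})}\le\frac{c^4d_id_j\lambda^2}{2\delta m^2}\qquad(\lambda\in\mathbb{R}).
\]
Markov's inequality with the best $\lambda$ completes the proof. \qed

\textbf{The order $m^{-2}$ is attained.} Take the $4$-cycle, walks of length two, $f=(1,0,1)$ and $m\equiv2\pmod4$. At the second step, each neighbour of $i$ has one leftover walker. Let $B$ of these two return to $i$, and put $\eta=(B-1)/m$. Then $\Kh_{ii}=\frac52+\eta+\eta'+2\eta\eta'$, where $\eta'$ is an independent copy of $\eta$. Under repulsion $B\sim\mathrm{Bin}(2,\frac12)$, so $\Var_\rep\Kh_{ii}\ge m^{-2}$. Sending the two leftover walkers to distinct nodes, in random order, is a direction coupling with variance zero.

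\textbf{General convex losses are not ordered.} Take the tree with edges $ia,ib,bu,bv$, walks of length two, $m=2$ and $f=(1,0,\varepsilon)$. Then
\[
\Kh_{iu}-\Kh_{iv}=\frac{\varepsilon}{2\sqrt2}\,(2J+J')+\mathcal{O}(\varepsilon^2).
\]
Here $J$ counts walks from $i$ ending at $u$ minus those ending at $v$, and $J'$ counts walks from $u$ ending at $i$ minus those from $v$. They are independent, and $J'$ is symmetric with $|J'|\le2$. Hence $\E|2J+J'|=2\E|J|+\Pb(J=0)\E|J'|$. This equals $2\cdot\frac23+\frac13\cdot\frac49=\frac{120}{81}$ under repulsion, and $2\cdot\frac59+\frac12\cdot\frac{56}{81}=\frac{118}{81}$ under independence. So repulsion increases $\E|\Kh_{iu}-\Kh_{iv}|$ for small $\varepsilon>0$.

\subsection{Proof of Theorem \ref{thm:weighted} (superiority on weighted graphs)}\label{app:weighted}
Parts (ii) and (iii) use Theorem \ref{thm:general}. Its proof relies on this subsection only through the following identity.

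\textbf{A variance identity.} Let $U$ be a real square-integrable function of a walk, and let $S_m=\sum_kU(\omega_k)$. For a path $\xi=(x_0,\dots,x_t)$, consider the function on $\cN(x_t)$ given by
\[
y\mapsto\E[U\mid\text{the walk begins with }(\xi,y)].
\]
Let $a_\xi$ be this function minus its average. For functions on $\cN(x)$, write $\langle a,b\rangle:=d_x^{-1}\sum_ya(y)b(y)$ and $\|a\|^2:=\langle a,a\rangle$. At a given time, let $a_k$ stand for $a_\xi$ at the current path of walker $k$.

Reveal the coins and the moves alternately, and let $A_t$ and $B_t$ be the corresponding increments of the Doob martingale of $S_m$. By Def.~\ref{def:coupling}, the conditional mean of $U(\omega_k)$ is the same function of walker $k$'s own history as it is for a single walk. So $A_t$ is a sum of conditionally independent centred terms, and $\E A_t^2=m\alpha_t$ with $\alpha_t$ independent of $m$ and of the coupling. Also
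\[
B_t=\sum_{k:\,\tau_k>t}a_k(X^k_{t+1}).
\]
Put $\beta_t:=\E[\|a_{(X_0,\dots,X_t)}\|^2;\,\tau>t]$. Orthogonality of increments gives $\Var\, U=\sum_t(\alpha_t+\beta_t)$ and $\Var\, S_m=\sum_t(\E A_t^2+\E B_t^2)$.

For centred $a,b$ and two draws without replacement from $d$ points, $\E\,a(Y_1)b(Y_2)=-\langle a,b\rangle/(d-1)$. Conditioning on the blocks therefore gives
\begin{equation}\label{eq:identity}
\E_\rep B_t^2=m\beta_t-\E_\rep\sum_{x:\,d_x\ge2}\ \sum_{\text{blocks }I\text{ at }x}\ \frac{1}{d_x-1}\sum_{k,l\in I,\ k\ne l}\langle a_k,a_l\rangle .
\end{equation}

\textbf{Part (i).} Take $U=\theta^\top F$. By Eq.~\ref{eq:grf}, a survivor at $x$ with load $L^k_t$ has $a_k=L^k_t\,b_{t,x}$, where $b_{t,x}$ is the centred version of
\begin{equation}\label{eq:b}
y\mapsto\frac{d_x\W_{xy}}{s_{t+1}}\sum_{v>t}f_v\,(\W^{v-t-1}\theta)_y .
\end{equation}
This function is the same for all walkers at $x$. So $\langle a_k,a_l\rangle=L^k_tL^l_t\|b_{t,x}\|^2\ge0$, and Eq.~\ref{eq:identity} yields $\Var_\rep(\theta^\top\phi(i))\le\Var_\iid(\theta^\top\phi(i))$. If $\E U^2=\infty$, this inequality is trivial. Now exchange the $2N$ ensembles one at a time, as in App.~\ref{app:main}. Each change from independence to repulsion preserves the mean of $\langle\Theta,\Kh\rangle$ and does not increase its second moment. For transient repulsion the argument is the same, with the correction in Eq.~\ref{eq:identity} present only at $t=0$.

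For strictness, let $\Delta:=\Cov_\iid\phi(i)-\Cov_\rep\phi(i)\succeq0$. Since $N\ge3$, either $i$ or its unique neighbour is a node $x$ of degree at least two. With positive probability exactly two walkers survive at $x$, at time $t=0$ or $t=1$ respectively, and they then share a block. For $\K^{(2)}_{\mathrm{lap}}$, the sum in Eq.~\ref{eq:b} is $w^{t+1}(\M\theta)_y$, and $\M$ is invertible. Choosing $\M\theta=e_y$ with $y\in\cN(x)$ gives $b_{t,x}\ne0$. Hence $\Delta\ne0$.

Next, $\E FF^\top$ is positive definite for a walk out of $j$. Indeed, every finite path from $j$ has positive probability, and extending a path by a step to $z$ changes $F$ by a positive multiple of $e_z$. So the values of $F$ span $\mathbb{R}^N$. Making $\phi(i)$ repelling therefore lowers $\E\Kh_{ij}^2$ by
\[
\mathrm{tr}\big(\Delta\,\E_\iid[\phi'(j)\phi'(j)^\top]\big)\ge m^{-1}\,\mathrm{tr}\big(\Delta\,\E FF^\top\big)>0 .
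\]
Making $\phi'(j)$ repelling afterwards does not raise it.

\textbf{Part (ii).} Apply Theorem \ref{thm:general}(i) to $\phi(i)$ given $\phi'(j)$, followed by Jensen's inequality for $z\mapsto z^{1/\kappa}$. Then do the same for $\phi'(j)$. With subscripts giving the laws of the two ensembles,
\[
\E_{\rep,\rep}\,e^{\lambda\Kh_{ij}}\le\big(\E_{\iid,\rep}\,e^{\kappa\lambda\Kh_{ij}}\big)^{1/\kappa}\le\big(\E_{\iid,\iid}\,e^{\kappa^2\lambda\Kh_{ij}}\big)^{1/\kappa^2}.
\]

\textbf{Part (iii).} Let $R$ and $R'$ be the matrices with rows $\phi(i)-\E\phi(i)$ and $\phi'(j)-\E\phi'(j)$. Then
\[
\Kh-\K=R\M+\M R'^\top+RR'^\top .
\]
By independence and Theorem \ref{thm:general}(ii), $\E\|RR'^\top\|_F^2\le\E\|R\|_F^2\,\E\|R'\|_F^2=\mathcal{O}(m^{-2})$. By Theorem \ref{thm:general}(iii), the independent rows of $\sqrt mR$ and $\sqrt mR'$ have Gaussian limits, whose covariances under repulsion are below those under independence in the semidefinite order. Linear maps preserve this order. This gives the limits $Z_\rep$ and $Z_\iid$, the stated decomposition, and convergence of second moments.

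It follows that $m\|\Kh-\K\|^2$ is uniformly integrable for every norm. Its mean thus converges to $\E\|Z\|^2$ for the relevant limit $Z$, and Jensen's inequality gives the second comparison. For the first, a centred Gaussian vector $Z$ satisfies $\Pb(\|Z\|=r)=0$ for $r>0$, so the probabilities converge. It also satisfies $\Pb(\|Z+z\|\le r)\le\Pb(\|Z\|\le r)$ for every fixed $z$ \citep{anderson}. Apply this to $Z_\rep$, conditioning on the independent summand.

\textbf{Part (iv).} Consider $n\le m$ survivors at a node of degree $d$. Under repulsion their destinations are exchangeable, and the numbers sent to different neighbours differ by at most one. Such counts maximise the multinomial coefficient, which is therefore at least $d^n/(n+1)^d$. So each assignment has probability at most $(m+1)^dd^{-n}$, against $d^{-n}$ under independence. Multiplying over nodes, times and ensembles, every event $H$ determined by the first $T$ steps satisfies
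\[
\Pb_\rep(H)\le(m+1)^{4N|\mathcal{E}|T}\,\Pb_\iid(H).
\]
Let $\Kh^{[T]}$ be the estimator with $f_t$ set to zero for $t>T$. By the summability assumption there is a $T$, independent of $m$, such that $\|\Kh^{[T]}-\Kh\|\le(r-r')/2$ surely. Taking $H=\{\|\Kh^{[T]}-\K\|\ge(r+r')/2\}$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pagerank} (convex superiority for PageRank)}\label{app:pagerank}
Let $n=Nm$. For $z\in[0,1]^n$, put $H(z):=\E\Psi(n^{-1}\sum_k\xi_k)$, where the $\xi_k$ are independent Bernoulli variables with means $z_k$. The function $H$ is affine in each coordinate. For $k\ne l$, the derivative $\partial_k\partial_lH$ is an expected second difference of $\Psi$, so it is nonnegative.

Let $z'$ be an NA vector in $[0,1]^n$, and write $H(z')=H_0(z'_{-k})+z'_kH_1(z'_{-k})$, where $z'_{-k}$ omits coordinate $k$. The function $H_1=\partial_kH$ is coordinatewise nondecreasing. So replacing $z'_k$ by its mean does not decrease $\E H(z')$, and the new vector is still NA. Repeating this for each $k$ gives
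\begin{equation}\label{eq:H}
\E H(z')\le H(\E z').
\end{equation}

Reveal the coins and moves of all ensembles alternately. Let $z_k$ be the current conditional probability that walker $k$ ends in $\mathcal{A}$. After a coin step, the new values are conditionally independent. After a move, each survivor has the value $b(X^k_{t+1})$, where $b(y)$ is the probability that a walk from $y$ ends in $\mathcal{A}$. Given the blocks, these values form independent samples without replacement, and the values of terminated walkers are constants. In both cases the new vector is conditionally NA, and its conditional mean is the old vector.

By Eq.~\ref{eq:H}, $H(z)$ is a bounded supermartingale. It starts at $\E_\iid\Psi(\widehat\pi(\mathcal{A}))$ and equals $\Psi(\widehat\pi(\mathcal{A}))$ once all walkers have terminated. Bounded convergence gives the result. \qed

\subsection{Proof of Theorem \ref{thm:general} and Corollary \ref{cor:graphlets} (arbitrary functions)}\label{app:general}
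\textbf{Part (i).} We use Corollary 1.14 of \citet{bc}, which is due to \citet{cll} for exponents at least $2$. It states that, for any $\kappa\ge1$, a nonnegative $d\times d$ matrix with rows $R_k$ has permanent at most
\[
\max\{1,\,d!\,d^{-d/\kappa}\}\prod_k\|R_k\|_\kappa .
\]
For our $\kappa$ and $d=d_x$, the maximum is the second term. Divide by $d!$ and pad with rows of ones. For a block at $x$ with destinations $Y_k$, and any functions $\psi_k\ge0$, this gives
\begin{equation}\label{eq:perm}
\E\prod_k\psi_k(Y_k)^{1/\kappa}\le\prod_k\big(\E\psi_k(Y_k)\big)^{1/\kappa}.
\end{equation}
We may assume $\E e^{\kappa U}<\infty$. Let $V_k$ be the Doob martingale of $e^{\kappa U(\omega_k)}$. Then $\prod_kV_k^{1/\kappa}$ is a supermartingale: at coin steps by independence and Jensen's inequality, and at moves by Eq.~\ref{eq:perm}. It starts at $(\E e^{\kappa U})^{m/\kappa}$ and eventually equals $e^{S_m}$. Fatou's lemma gives (i).

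\textbf{Part (ii).} In each block,
\[
-\sum_{k\ne l}\langle a_k,a_l\rangle=\sum_k\|a_k\|^2-\Big\|\sum_ka_k\Big\|^2\le\sum_k\|a_k\|^2 .
\]
So Eq.~\ref{eq:identity} gives $\E_\rep B_t^2\le2m\beta_t$. Summing over $t$ proves (ii).

\textbf{Part (iii).} By the Cram\'er--Wold device and polarisation, we may take $U$ real. We use the notation of App.~\ref{app:weighted}, with $\xi=(X_0,\dots,X_t)$. Let $\E_{t,x}$ denote expectation for a single walk given $\{\tau>t,X_t=x\}$, and let $\mu_{t,x}$ be the probability of that event. Given the event, $X_{t+1}$ is independent of $\xi$. Hence the terms of Eq.~\ref{eq:gamma} at time $t$ sum to
\[
\Gamma_t=\sum_x\mu_{t,x}\|\E_{t,x}a_\xi\|^2\le\beta_t .
\]

First suppose that $U$ depends only on the first $T$ coins and moves. There are then finitely many histories, and each walker's martingale increments are bounded. By part (ii) applied to indicators, the fraction of walkers with any given history converges in probability to the probability of that history.

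The increment $A_t$ is a sum of conditionally independent, bounded, centred terms. Its conditional variance divided by $m$ tends to $\alpha_t$ in probability. By Taylor expansion, the conditional characteristic function of $A_t/\sqrt m$ at $z$ tends in probability to $e^{-z^2\alpha_t/2}$.

For $B_t$, fix $x$ with $\mu_{t,x}>0$ and condition also on which walkers form the incomplete block at $x$. They contribute $\mathcal{O}(1)$. The other $n$ survivors at $x$ satisfy $n/m\to\mu_{t,x}$ in probability. By exchangeability, their destinations $Y_k$ have the law of a uniform bijection to $n$ slots, with $n/d_x$ slots for each neighbour. Let $\bar a$ be the average of their functions $a_k$. Since every neighbour is used equally often, $\sum_k\bar a(Y_k)=0$. Their contribution is therefore
\[
\sum_k(a_k-\bar a)(Y_k).
\]
This is a permutation statistic of a bounded $n\times n$ array $(z_{kl})$ with zero row and column sums. Its variance is
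\[
\nu^2=\frac1{n-1}\sum_{k,l}z_{kl}^2=\frac n{n-1}\sum_k\|a_k-\bar a\|^2,
\]
and in probability
\[
\frac{\nu^2}{m}\to\mu_{t,x}\big(\E_{t,x}\|a_\xi\|^2-\|\E_{t,x}a_\xi\|^2\big).
\]
By \citet{bolthausen}, such a statistic divided by $\nu$ is within Kolmogorov distance $C\sum_{k,l}|z_{kl}|^3/(n\nu^3)$ of a standard Gaussian, for an absolute constant $C$. If the limit above is positive, this distance tends to zero in probability. If the limit is zero, the contribution divided by $\sqrt m$ is negligible by Chebyshev's inequality. Different nodes are conditionally independent. So the conditional characteristic function of $B_t/\sqrt m$ tends in probability to $e^{-z^2(\beta_t-\Gamma_t)/2}$.

All these limits are deterministic, and characteristic functions are bounded. Conditioning successively, from the last of the $2T$ increments to the first, gives a Gaussian limit with variance $\sum_t(\alpha_t+\beta_t-\Gamma_t)=\Var\, U-\Gamma(U)$. The ratios $\nu^2/m$ are bounded, so the variances converge too.

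For general $U$, let $U_T$ be its conditional expectation given the first $T$ coins and moves. Then $U_T\to U$ in $L^2$. By part (ii), the centred and normalised sums for $U$ and $U_T$ differ in mean square by at most $2\Var(U-U_T)$, uniformly in $m$. Moreover, $\Gamma$ is a nonnegative quadratic form bounded by $\Var$, so $\Gamma(U_T)\to\Gamma(U)$. Letting $T\to\infty$ proves (iii). \qed

\textbf{Corollary \ref{cor:graphlets}.} Apply part (iii) to $U=(C_{\mathrm{tri}},C_{\mathrm{all}})$. By the delta method, $\sqrt m(\widehat\rho-\rho)$ is asymptotically a centred Gaussian, with variance $\Var\, V-\Gamma(V)$ under repulsion and $\Var\, V$ under independence. The ratio is smooth near $\E U$ and $\widehat\rho\in[0,1]$, so $|\widehat\rho-\rho|\le C\|S_m/m-\E U\|_2$ for a constant $C$. Convergence in law and in covariance makes $m\|S_m/m-\E U\|_2^2$ uniformly integrable. The same then holds for $m(\widehat\rho-\rho)^2$, so its mean converges to the limiting variance. \qed

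\end{document}
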